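# Label-Free Evaluation of Text Segmentation via Kernel Pseudo-Labels Below the Detection Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for unsupervised segmentation usually assume that every boundary is strong enough to be detected. We show that far less is needed to do without boundary labels. Consider an $m$-dependent text of length $T$ whose blocks have length at least $\ell$ and whose kernel mean embedding jumps by at least $\Delta$ at each boundary. Put $n=\ell/(m+1)$ and $N=T/\ell$. Even for independent data, locating all boundaries requires $n\Delta^2\gtrsim\log N$. We study three other tasks: estimating the number of boundaries to within $o(N)$, estimating the true $P_k$ or WindowDiff error of arbitrary segmenters, and selecting a segmenter as well as an oracle that holds the labels. For $N\to\infty$ and $\Delta$ below a constant, each task is solvable if and only if
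$$n\Delta\to\infty\qquad\text{and}\qquad n\Delta^2\log N\to\infty .$$
This includes regimes in which no individual boundary can be detected better than by chance. Below the detection threshold, the minimax error for counting and for fixed segmentations is $\exp(-\Theta(\Delta\sqrt{n\min\{n,\log N\}}))$. Segmenters that read the text must leave an arbitrarily small fraction of it unread, and we prove that this requirement cannot be dropped.

## 1 Introduction

Boundary labels serve several purposes in text segmentation. They show how many segments a corpus has, they score a system under the $P_k$ and WindowDiff (WD) metrics, and they decide which system to use. A training-free method still faces these questions. Embed-KCPD (Jia & Diaz-Rodriguez, 2026), which applies kernel change-point detection (KCPD) to sentence embeddings, needs an encoder, a kernel and a penalty. Its authors choose the penalty by an elbow heuristic and compare encoders and kernels on labelled benchmarks.

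Existing theory covers the case in which these questions are easy. Jia and Diaz-Rodriguez locate every boundary when blocks are much longer than $\sqrt{T\log T}$. For independent data, the sharp requirement for such a conclusion is $\ell\Delta^2\gtrsim\log(T/\ell)$. On their Wikipedia benchmarks, however, every unsupervised method has a $P_k$ error above 30%. The relevant question is therefore whether labels can be dispensed with when the boundaries cannot be recovered.

This paper answers that question under $m$-dependence and a bounded kernel, with no prior on topics or boundaries. We construct **kernel pseudo-labels**, local statistics whose expectations are exponentially close to the true boundary weights. A single pseudo-label is too noisy to use. Over a corpus, they can replace the true labels in $P_k$ and WD. When $n\ge\log N$, the signal they require is of order $1/\log N$, against $\log N$ for detection. A longer corpus thus makes detection harder and evaluation easier.

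**Contributions.** We prove (i) that the number of change points can be estimated with vanishing relative error even when none of them is detectable; (ii) an oracle inequality in $P_k$ and WD, with leading constant one, for label-free selection among nearly exponentially many segmenters; (iii) matching lower bounds, which identify the threshold; and (iv) that this threshold is unattainable if the segmenters may read the entire text.

## 2 Related Work

**Change-point detection.** Arlot et al. (2019) and Garreau & Arlot (2018) analyze KCPD for independent data, and Jia & Diaz-Rodriguez (2026) treat $m$-dependence. Wang et al. (2020) and Verzelen et al. (2023) establish the logarithmic detection threshold for changes in mean. Cross-validation for change points is studied by Arlot & Celisse (2011), Zou et al. (2020), and Pein & Shah (2021). It estimates prediction error, and its consistency theorems assume detectable changes. We know of no earlier guarantee for estimating the number of changes, or a segmentation error, when individual changes are undetectable.

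**Estimation of non-smooth functionals.** The pairing of polynomial approximation with moment matching is due to Lepski et al. (1999) and Cai & Low (2011). We take the Chebyshev approximation of an indicator, and the dual priors, from the support-size problem of Wu & Yang (2019). The scales $1/n$ and $1/\sqrt{n\log N}$ appear in learning the biases of $N$ coins from $n$ tosses each (Tian et al., 2017; Vinayak et al., 2019), and our main lower bound adapts those arguments. Estimating a proportion of non-null effects is also related (Cai & Jin, 2010). In all these problems one knows which observations belong to the same unit. In segmentation that grouping is the unknown, and handling it is the new part of our construction.

**Learning without clean labels.** Natarajan et al. (2013) minimize unbiased surrogates of a loss, given labels corrupted at known rates. Steinhardt & Liang (2016) estimate classification risk from conditionally independent views. Our surrogate is computed from the text alone.

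## 3 Preliminaries and Problem

Let $X_1,\dots,X_T$ be text units with embeddings $Y_t=f(X_t)$. Let $\mathsf k$ be a positive definite kernel with separable RKHS $\mathcal H$ and feature map $\phi$. Write $\phi_t=\phi(Y_t)$, $\mu_t=\mathbb E\phi_t$ and $d_t=\mu_{t+1}-\mu_t$. The true segmentation is the deterministic set
$$\boldsymbol\tau=\{t:d_t\neq0\}=\{\tau_1<\dots<\tau_K\},\qquad \tau_0=0,\quad\tau_{K+1}=T .$$

**Evaluation metrics.** A segmentation is a set $\sigma\subset\{1,\dots,T-1\}$. For a window width $k\le T/2$, let $\nu_t(\sigma)=|\sigma\cap[t,t+k)|$ and
$$L(\sigma,\boldsymbol\tau)=\frac1{T-k}\sum_{t=1}^{T-k}\mathbf 1\{\chi(\nu_t(\sigma))\ne\chi(\nu_t(\boldsymbol\tau))\}.$$
Taking $\chi(\nu)=\min\{\nu,1\}$ gives $P_k$ (Beeferman et al., 1999), and $\chi(\nu)=\nu$ gives WD (Pevzner & Hearst, 2002). Both satisfy the triangle inequality, and every result below holds for both.

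Given a list $\mathcal S$ of $B$ candidate segmentations, the *regret* of $\widehat\sigma$ is
$$L(\widehat\sigma,\boldsymbol\tau)-\min_{\sigma\in\mathcal S}L(\sigma,\boldsymbol\tau).$$

**Held-out text.** For an integer $g\ge m+1$, call $X_g,X_{2g},\dots$ the *probes*. The *visible text* consists of the units at distance more than $m$ from every probe. It omits at most a fraction $(2m+1)/g$ of the text.

## 4 Label-Free Evaluation Under $m$-Dependence

**Assumption 4.1** ($m$-dependence). For every $t$, $(X_s)_{s\le t}$ is independent of $(X_s)_{s>t+m}$.

**Assumption 4.2** (kernel). $\mathsf k(y,y)\le1$ for all $y$.

**Assumption 4.3** (separation). $\|d_\tau\|\ge\Delta$ for all $\tau\in\boldsymbol\tau$, where $0<\Delta\le2$.

**Assumption 4.4** (minimum spacing). $\tau_{i+1}-\tau_i\ge\ell$ for $0\le i\le K$, where $\ell\ge m+1$ is an integer.

These weaken the first four assumptions of Jia & Diaz-Rodriguez (2026), with $m$-dependence in the standard joint form that their proofs use. Blocks need not be stationary, $\ell$ need not grow, and the cosine kernel is allowed. Let $\mathcal M$ be the class of laws satisfying Assumptions 4.1–4.4. Define
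$$n=\frac{\ell}{m+1},\qquad N=\frac T\ell,\qquad \Psi(u)=\min\bigl\{u\Delta,\ \Delta\sqrt{u\log N},\ \log N\bigr\},\qquad\Psi=\Psi(n).$$
Fix $\gamma\in(0,1/3)$ and an integer $\kappa\ge1$ with $\ell/\kappa\le k\le\kappa\ell$. Positive constants $c,C$ depend only on $\gamma$ and $\kappa$.

### 4.1 Theoretical Results

All estimators are defined in Section 5, and all proofs are in Appendix A. For an integer mesh $h$, let $\mathcal G=h\mathbb Z\cap[\ell/2,T-\ell/2]$. Sharing each boundary between its neighboring grid points gives the weights
$$b_x=\sum_{\tau\in\boldsymbol\tau}\bigl(1-|\tau-x|/h\bigr)_+,\qquad x\in\mathcal G .$$

**Proposition 4.5** (pseudo-labels). Let $1\le j\le n/128$ and $1\le h\le\ell/32$ be integers. There are statistics $\widehat b_x$, each a function of $(Y_t)_{|t-x|\le\ell/16}$, such that for every law in $\mathcal M$ and every $x\in\mathcal G$,
$$|\mathbb E\widehat b_x-b_x|\le\eta_j\,b_x,\qquad \mathbb E\widehat b_x^{\,2}\le e^{6j}\frac\ell h,\qquad\text{where }\ \eta_j=6\exp\Bigl(-\frac{\min\{\Delta\sqrt{nj},\,j\}}{128}\Bigr).$$

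*Away from boundaries a pseudo-label has mean exactly zero. Each boundary contributes total mean close to one, whatever the size of its jump.*

**Theorem 4.6** (counting). There is an estimator $\widehat K$ such that, for every law in $\mathcal M$,
$$\mathbb E|\widehat K-K|\le Ce^{-c\Psi}K+CN^{1/2+\gamma}.$$

*In particular, $\widehat K/K\to1$ in probability whenever $\Psi\to\infty$ and $K\gg N^{1/2+\gamma}$.*

**Theorem 4.7** (evaluation and oracle inequality). Let
$$\mathcal R(u)=e^{-c\Psi(u)}+N^{\gamma-1/2}\sqrt{\log 2B}.$$
In each case below there is a score $\widehat L(\sigma)$, computed without labels, for which the stated bound holds under every law in $\mathcal M$.

(a) If the candidates are fixed segmentations, then
$$\mathbb E\max_{\sigma\in\mathcal S}|\widehat L(\sigma)-L(\sigma,\boldsymbol\tau)|\le C\,\mathcal R(n).$$

(b) If the candidates are arbitrary measurable functions of the visible text, then
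$$\mathbb E\max_{\sigma\in\mathcal S}|\widehat L(\sigma)-L(\sigma,\boldsymbol\tau)|\le C\,\mathcal R(\ell/g)+Cg/\ell .$$

In both cases, a minimizer of $\widehat L$ over $\mathcal S$ has expected regret at most twice the right-hand side.

*The benchmark is the candidate one would pick after seeing every true boundary of this very text. No supervised method that chooses from $\mathcal S$ can beat it.*

**Theorem 4.8** (lower bounds). Suppose two text units $s_\pm$ satisfy $\|\phi(f(s_+))-\phi(f(s_-))\|\ge1$. There is $c_0=c_0(\kappa)>0$ such that the following hold, in the worst case over $\mathcal M$, whenever $N\ge1/c_0$, $\Delta\le c_0$ and $n\Delta^2\le c_0\log N$.

(i) Every estimator of $K/N$, and every estimator of $L(\emptyset,\boldsymbol\tau)$, has mean absolute error at least $ce^{-C\Psi}$.

(ii) There are two fixed segmentations such that every rule for choosing between them has expected regret at least $ce^{-C\Psi}$.

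(iii) If also $\Psi\le c_0$, there are two fixed segmentations against which every segmenter, even one with unrestricted output, has expected regret at least $c$.

Since $\Psi\le\log N$, any negative power of $N$ is at most $e^{-c\Psi}$. In the range of Theorem 4.8, Theorems 4.6 and 4.7(a) are therefore optimal up to the constants $c,C$, for $2\le B\le\exp(N^{1-3\gamma})$.

**Corollary 4.9** (threshold). Let $s_\pm$ be as above, and let $N\to\infty$ with $\Delta\le c_0$ and $2\le B\le\exp(N^{1-3\gamma})$. Fix a held-out fraction $\varepsilon\in(0,1)$ and take $g=\lceil(2m+1)/\varepsilon\rceil$. Consider three tasks: estimating $K/N$, estimating the losses of any $B$ segmenters that read the visible text, and choosing among them. Each can be done with worst-case expected error (or regret) tending to zero if and only if
$$\frac{\ell}{m+1}\ \gg\ \max\Bigl\{\frac1\Delta,\ \frac1{\Delta^2\log N}\Bigr\}.\tag{1}$$

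*The second term shrinks as the corpus grows. The first is a barrier that no amount of unlabelled text removes.*

**Proposition 4.10** (holding out is necessary). Let $\Delta\le1/4$ and $N\ge1/c_0$. There are a text space, an encoder, a kernel and two candidates that read the entire text, such that every segmenter has expected regret at least $ce^{-8n\Delta^2}$ under some law in $\mathcal M$.

*Against candidates that see everything, vanishing regret requires $n\Delta^2\to\infty$, however large the corpus is.*

**Remark.** Take $n\ge\log N$ and $n\Delta^2=(\log N)^{-1/2}$. Then $\Psi=(\log N)^{1/4}\to\infty$, so (1) holds. Yet in the coin model of Appendix A.4, a block with jumps of order $\Delta$ asymptotically cannot be told from its absence better than by guessing. This is so even when its position is known; see (9).

## 5 Kernel Pseudo-Labels: Instantiation for Text Segmentation

**The pseudo-labels.** Fix $x\in\mathcal G$ and put $p=\lfloor n/(128j)\rfloor$. Form a central difference and a sequence of nested outer differences,
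$$J=\frac1h\sum_{u=1}^h(\phi_{x+u}-\phi_{x+u-h}),\qquad V_r=\phi_{x+h+r(m+1)}-\phi_{x-h+1-r(m+1)},$$
for $1\le r\le(4j-1)p$. For $1\le i\le2j-1$, let $D_i$ be the average of $V_r$ over $(i-1)p<r\le ip$. Let $D_0$ be the average of the remaining $2jp$ differences, which are the outermost ones. Set
$$S=4\|D_0\|^2+\frac{160}p,\qquad\vartheta=\frac{\min\{p\Delta^2,1\}}{256}.$$
With $\mathsf T_j$ the Chebyshev polynomial of degree $j$, write
$$Q(z)=\mathsf T_j\Bigl(\frac{1+\vartheta-2z}{1-\vartheta}\Bigr)\Big/\mathsf T_j\Bigl(\frac{1+\vartheta}{1-\vartheta}\Bigr)=1-\sum_{i=1}^j q_iz^i .$$
The pseudo-label is
$$\widehat b_x=\langle J,D_1\rangle\sum_{i=1}^j\frac{q_i}{S^i}\prod_{r=1}^{i-1}\langle D_{2r},D_{2r+1}\rangle.\tag{2}$$

Two features of (2) deal with the unknown boundaries. First, $J$ has mean zero unless a boundary lies within $h$ of $x$, and in that case every $V_r$ straddles this boundary and no other. Second, the scale $S$ comes from the outermost differences, so it accounts for any boundary that the inner ones see. This controls the variance at every position.

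**The estimators.** In case (a) of Theorem 4.7, put $g=1$ and $n'=n$. In case (b), put $n'=\lfloor\ell/g\rfloor$. Let
$$\ell'=\lfloor\ell/g\rfloor,\qquad j=\Bigl\lfloor\min\Bigl\{\frac{n'}{128},\frac{\gamma\log N}{19\kappa}\Bigr\}\Bigr\rfloor .$$
If $j=0$, all estimators return zero. Otherwise the count is $\widehat K=\sum_{x\in\mathcal G}\widehat b_x$, with $j$ as in case (a) and $h=\lfloor\ell/32\rfloor$.

For the score, compute the pseudo-labels of the sequence $(X_{ig})_{i\le T/g}$, using $\ell',n'$ in place of $\ell,n$ and $h=\lceil\ell'e^{-j}/64\rceil$. In case (b) this sequence is independent, so $m$ is replaced by $0$. Multiply the grid positions by $g$ to return to the original time axis. Let $\mathcal A_{t,r}$ be the family of $r$-element sets of grid points in $[t,t+k)$ whose gaps are all at least $\ell/2$. For a candidate $\sigma$, put
$$F_t(i)=\mathbf 1\{\chi(\nu_t(\sigma))\ne\chi(i)\},\qquad\alpha_{t,r}=\sum_{i=0}^r(-1)^{r-i}\binom riF_t(i),$$
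$$\widehat F_t=\sum_{r=0}^{2\kappa}\alpha_{t,r}\sum_{A\in\mathcal A_{t,r}}\prod_{x\in A}\widehat b_x,\qquad\widehat L(\sigma)=\frac1{T-k}\sum_{t=1}^{T-k}[\widehat F_t]_U .\tag{3}$$
Here $[\cdot]_U$ denotes clipping to $[-U,U]$, with $U=e^{19\kappa j}\le N^\gamma$.

**Tuning and training.** Run Embed-KCPD on the visible text for a grid of encoders, kernels and penalties, and keep the output with the smallest $\widehat L$. Under (1), its $P_k$ or WD approaches that of the best configuration, whether or not any configuration is consistent. The same holds for all models whose parameters fit in $N^{1-3\gamma}$ bits. Such models may use cues that the encoder $f$ discards. A kernel too weak to detect any boundary can therefore select a highly accurate segmenter, if the class contains one.

**Theory–practice gap.** The estimators need valid values of $\ell$, $m$ and $\Delta$. The constants are large, and we report no experiments. The reference boundaries are changes in mean embedding, which may differ from an annotator's. Candidates are judged as they perform on the visible text. In case (b) we determine the threshold, but do not claim that the term $g/\ell$ is optimal.

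## 6 Conclusion

Counting boundaries, measuring segmentation error and selecting a segmenter share the threshold (1). When $n\ge\log N$, it lies a factor $\log^2N$ below the threshold for locating the boundaries. Above it, and with a small part of the text held out, labels give no asymptotic advantage for these tasks. Below it, no label-free method succeeds uniformly.

## References

Arlot, S. and Celisse, A. Segmentation of the mean of heteroscedastic data via cross-validation. *Statistics and Computing*, 2011.

Arlot, S., Celisse, A., and Harchaoui, Z. A kernel multiple change-point algorithm via model selection. *JMLR*, 2019.

Beeferman, D., Berger, A., and Lafferty, J. Statistical models for text segmentation. *Machine Learning*, 1999.

Cai, T. T. and Jin, J. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 2010.

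Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

Feige, U., Kilian, J., and Naor, M. A minimal model for secure computation. *STOC*, 1994.

Garreau, D. and Arlot, S. Consistent change-point detection with kernels. *Electron. J. Statist.*, 2018.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Jia, M. and Diaz-Rodriguez, J. Unsupervised text segmentation via kernel change-point detection on sentence embeddings. arXiv:2601.18788, 2026.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. Learning with noisy labels. *NeurIPS*, 2013.

Pein, F. and Shah, R. D. Cross-validation for change-point regression: pitfalls and solutions. arXiv:2112.03220, 2021.

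Pevzner, L. and Hearst, M. A critique and improvement of an evaluation metric for text segmentation. *Computational Linguistics*, 2002.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

Steinhardt, J. and Liang, P. Unsupervised risk estimation using only conditional independence structure. *NeurIPS*, 2016.

Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.

Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. Optimal change-point detection and localization. *Ann. Statist.*, 2023.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

Wang, D., Yu, Y., and Rinaldo, A. Univariate mean change point detection: penalization, CUSUM and optimality. *Electron. J. Statist.*, 2020.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

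Zou, C., Wang, G., and Li, R. Consistent selection of the number of change-points via sample-splitting. *Ann. Statist.*, 2020.

## A Proofs

By Assumption 4.1 and induction, intervals of text at pairwise distance more than $m$ are mutually independent. We use this throughout.

### A.1 Proof of Proposition 4.5

**Step 1: means and variances.** We have $n/(256j)\le p\le n/(128j)$. All indices in (2) lie within $h+4jp(m+1)\le\ell/16$ of $x$, so they straddle at most one boundary $\tau$. The vectors $J,D_0,\dots,D_{2j-1}$ are independent.

If no boundary is straddled, all their means vanish. Otherwise, telescoping gives
$$\mathbb EJ=b_xd_\tau,\qquad \mathbb EV_r=d_\tau\,\mathbf 1\{x-h+1-r(m+1)\le\tau<x+h+r(m+1)\}.$$
The indicator is nondecreasing in $r$, and equals one for every $r$ if $b_x>0$. Put $d=\mathbb ED_0$. In all cases,
$$\|\mathbb EJ\|\le\|d\|,\qquad\|\mathbb ED_i\|\le\|d\|.$$
If $b_x>0$, then $\mathbb ED_i=d=d_\tau$ for every $i$.

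Since $\mathbb E\|\phi_t-\mu_t\|^2\le1$, we also have, for $i\ge1$,
$$\mathbb E\|D_i\|^2\le\|d\|^2+\frac2p,\qquad\mathbb E\|J\|^2\le\|d\|^2+\frac{2h(2m+1)}{h^2}\le\|d\|^2+\frac{\ell}{hp}.\tag{4}$$

**Step 2: the polynomial.** Recall that for $0<u<1$,
$$\mathsf T_j\Bigl(\frac{1+u^2}{1-u^2}\Bigr)=\frac12\Bigl[\Bigl(\frac{1+u}{1-u}\Bigr)^j+\Bigl(\frac{1-u}{1+u}\Bigr)^j\Bigr].\tag{5}$$
Also $|\mathsf T_j|\le1$ on $[-1,1]$, and on $[1,\infty)$ the function $\mathsf T_j(v)$ is increasing and at most $(2v)^j$. Hence $|Q|\le1$ on $[0,1]$ and $|Q|\le2e^{-2j\sqrt\vartheta}$ on $[\vartheta,1]$. All roots of $Q$ are positive, so its coefficients alternate in sign. Thus, for $z\ge1$,
$$|Q(z)|\le1+\sum_i|q_i|z^i=Q(-z)\le(7z)^j.\tag{6}$$

**Step 3: the scale.** We use the following case of Theorem 3.5 of Pinelis (1994). If $\zeta_i$ are independent centered vectors in a separable Hilbert space with $\|\zeta_i\|\le a_i$, then
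$$\Pr\Bigl(\Bigl\|\sum_i\zeta_i\Bigr\|\ge u\Bigr)\le2\exp\Bigl(-\frac{u^2}{2\sum_i a_i^2}\Bigr).$$
The vector $D_0-d$ is a sum of $4jp$ such terms with $a_i=1/(jp)$. Therefore
$$\Pr(\|D_0-d\|\ge u)\le2e^{-jpu^2/8}.\tag{7}$$

Let $Z=\|d\|^2/S$ and $y=p\|d\|^2$, so that $Z\le y/160$. The event $Z>1$ is empty unless $y>160$, and it implies $\|D_0-d\|>\|d\|/2$. For $y>160$,
$$\mathbb E\bigl[(7Z)^{2j};\,Z>1\bigr]\le2\Bigl[\Bigl(\frac{7y}{160}\Bigr)^2e^{-y/32}\Bigr]^j\le2(49e^{-5})^j\le2e^{-j},\tag{8}$$
because $y^2e^{-y/32}$ decreases for $y\ge64$. The final bound thus holds for every $y$.

**Step 4: bias.** If $b_x=0$, then $\mathbb EJ=0$, and $\mathbb E\widehat b_x=0$ by independence. If $b_x>0$, Step 1 gives
$$\mathbb E[\widehat b_x\mid D_0]=b_x\sum_iq_iZ^i=b_x\bigl(1-Q(Z)\bigr),$$
and $y\ge p\Delta^2$. By (7), with probability at least $1-2e^{-j}$ we have $\|D_0-d\|^2\le8/p$. On that event $S\le8\|d\|^2+224/p$, so $Z\ge y/(8y+224)\ge\vartheta$.

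Splitting according to $Z<\vartheta$, $\vartheta\le Z\le1$ and $Z>1$, and using Step 2 and (8), we get
$$\mathbb E|Q(Z)|\le2e^{-j}+2e^{-2j\sqrt\vartheta}+2e^{-j}.$$
This is at most $\eta_j$, since
$$2j\sqrt\vartheta=\tfrac18\min\{j\Delta\sqrt p,\,j\}\ge\tfrac1{128}\min\{\Delta\sqrt{nj},\,j\}.$$

**Step 5: second moment.** The $i$-th term of (2) is at most $|q_i|S^{-i}\|J\|\prod_{r=1}^{2i-1}\|D_r\|$ in absolute value. By independence, (4) and $S\ge160/p$, its conditional $L^2$ norm given $D_0$ is at most $|q_i|\sqrt{\ell/h}\,(1+Z)^i$. Minkowski's inequality, (6) and (8) yield
$$\mathbb E\widehat b_x^{\,2}\le\frac\ell h\,\mathbb E\bigl(7(1+Z)\bigr)^{2j}\le\frac\ell h\bigl(196^j+2\cdot4^je^{-j}\bigr)\le\frac\ell h\,e^{6j}.\qquad\square$$

### A.2 Proof of Theorem 4.6

We have $\Psi\le\min\{2n,\log N\}$. If $j=0$, then $\Psi\le C$ and the claim is trivial. Otherwise $j\ge c\min\{n,\log N\}$, so $\eta_j+e^{-j}\le Ce^{-c\Psi}$. Moreover $m+1\le\ell/128$.

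Each boundary lies in $[\ell,T-\ell]$, so its neighboring grid points belong to $\mathcal G$, and $\sum_xb_x=K$. Hence $|\mathbb E\widehat K-K|\le\eta_jK$.

Since $h\ge\ell/64$, there are at most $64N$ grid points. Pseudo-labels at distance at least $\ell/4$ are independent, so each is correlated with a bounded number of others. Thus $\operatorname{Var}\widehat K\le CNe^{6j}\le CN^{1+2\gamma}$. $\square$

### A.3 Proof of Theorem 4.7

Write $\Psi'=\Psi(n)$ in case (a) and $\Psi'=\Psi(\ell/g)$ in case (b). As in A.2, we may assume $j\ge1$. Then $\ell'\ge128$, $m<\ell/128$ and $h\le\ell'/32$. With $\eta_j$ computed from $n'$, we have $\eta_j+e^{-j}\le Ce^{-c\Psi'}$.

In case (b) the probes are independent of the visible text. We condition on the visible text, so the candidates are fixed in both cases.

**Step 1: subsampling.** The sequence $(X_{ig})$ has boundaries $\lfloor\tau/g\rfloor$, the same jumps, and spacing at least $\ell'$. Proposition 4.5 therefore applies to it. On the original time axis,
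$$b_x=\sum_{\tau\in\boldsymbol\tau}\lambda_x(\tau),\qquad\lambda_x(\tau)=\Bigl(1-\frac{|\lfloor\tau/g\rfloor-x/g|}h\Bigr)_+,\qquad\sum_x\lambda_x(\tau)=1 .$$
If $\lambda_x(\tau)>0$, then
$$|x-\tau|\le gh-1\le\min\{\ell/32,\ \ell e^{-j}+g-1\}.$$
Each $\widehat b_x$ uses only data within $\ell/16$ of $x$, and $\mathbb E\widehat b_x^{\,2}\le64e^{7j}$. A window contains at most $Ce^j$ grid points.

**Step 2: random rounding.** Move each $\tau$ independently to the grid point $x$ with probability $\lambda_x(\tau)$, and call the result $\boldsymbol\tau^\circ$. Moving a boundary by $u$ affects at most $2u$ windows. As $K\le N$ and $T-k\ge T/2$,
$$|L(\sigma,\boldsymbol\tau^\circ)-L(\sigma,\boldsymbol\tau)|\le4e^{-j}+4(g-1)/\ell .$$

The gaps of $\boldsymbol\tau^\circ$ are at least $\ell/2$, so $\nu_t(\boldsymbol\tau^\circ)\le2\kappa$. Each grid point can receive at most one specific boundary, and distinct points of $A\in\mathcal A_{t,r}$ cannot receive the same one. Hence $\Pr(A\subset\boldsymbol\tau^\circ)=\prod_{x\in A}b_x$, and
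$$\sum_{A\in\mathcal A_{t,r}}\prod_{x\in A}b_x=\mathbb E\binom{\nu_t(\boldsymbol\tau^\circ)}r\le4^\kappa .$$
Newton's formula states that $F_t(\nu)=\sum_{r=0}^{2\kappa}\alpha_{t,r}\binom\nu r$ for integers $0\le\nu\le2\kappa$. It gives
$$\mathbb EF_t(\nu_t(\boldsymbol\tau^\circ))=\sum_{r=0}^{2\kappa}\alpha_{t,r}\sum_{A\in\mathcal A_{t,r}}\prod_{x\in A}b_x .$$

**Step 3: bias.** The pseudo-labels indexed by a set $A\in\mathcal A_{t,r}$ are independent. Therefore
$$\Bigl|\mathbb E\prod_{x\in A}\widehat b_x-\prod_{x\in A}b_x\Bigr|\le\bigl((1+\eta_j)^r-1\bigr)\prod_{x\in A}b_x,\qquad\Bigl\|\prod_{x\in A}\widehat b_x\Bigr\|_{L^2}\le(8e^{7j/2})^r .$$
Since $\eta_j\le6$, $|\alpha_{t,r}|\le2^r$ and $|\mathcal A_{t,r}|\le(Ce^j)^r$, it follows that
$$|\mathbb E\widehat F_t-\mathbb EF_t(\nu_t(\boldsymbol\tau^\circ))|\le C\eta_j,\qquad\mathbb E\widehat F_t^{\,2}\le Ce^{18\kappa j}.$$
Clipping changes the mean by at most $\mathbb E\widehat F_t^{\,2}/U\le Ce^{-j}$. Averaging over $t$ and using Step 2, we obtain for every $\sigma$
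$$|\mathbb E\widehat L(\sigma)-L(\sigma,\boldsymbol\tau)|\le Ce^{-c\Psi'}+4(g-1)/\ell .$$

**Step 4: concentration.** We use the blocking argument of Hoeffding (1963). Let $M=(\kappa+1)\ell$. The terms $[\widehat F_t]_U$ with $t$ in one residue class modulo $M$ are independent. Apply Hölder's inequality over the $M$ classes and Hoeffding's lemma within each. For all real $\lambda$,
$$\mathbb Ee^{\lambda(\widehat L(\sigma)-\mathbb E\widehat L(\sigma))}\le\exp\Bigl(\frac{\lambda^2MU^2}{2(T-k)}\Bigr)\le\exp(C\lambda^2N^{2\gamma-1}).$$
The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\max_{\sigma\in\mathcal S}|\widehat L(\sigma)-\mathbb E\widehat L(\sigma)|\le CN^{\gamma-1/2}\sqrt{\log2B}.$$
Together with Step 3, this proves (a) and (b). Finally, the regret of a minimizer of $\widehat L$ is at most $2\max_{\sigma\in\mathcal S}|\widehat L(\sigma)-L(\sigma,\boldsymbol\tau)|$. $\square$

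### A.4 Proof of Theorem 4.8

**Step 1: a coin model.** Let $G=\lfloor(N-\kappa)/(2\kappa+2)\rfloor$. For $1\le i\le2G$, put $e_i=i(\kappa+1)\ell$ and call $(e_i-\ell,e_i]$ the $i$-th *slot*. Cut each slot into $\bar n=\lceil n\rceil\le2n$ runs of length at most $m+1$.

Identify $s_\pm$ with $\pm1$. Each run of slot $i$ repeats one independent coin of mean $\theta_i$. Positions outside the slots carry independent fair coins. Put $\delta=2\Delta$. If every $\theta_i$ is zero or has $|\theta_i|\ge\delta$, this law belongs to $\mathcal M$.

For $A\subset\{1,\dots,2G\}$, let $\sigma_A=\bigcup_{i\in A}\{e_i-\ell,e_i\}$. Then $\boldsymbol\tau=\sigma_{\{i:\theta_i\ne0\}}$. No window contains endpoints of two slots, and exactly $k+\min\{k,\ell\}$ windows contain an endpoint of a given slot. So for both losses,
$$L(\sigma_A,\sigma_{A'})=\omega\,|A\triangle A'|,\qquad\omega=\frac{k+\min\{k,\ell\}}{T-k}.$$
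For small $c_0$, we have $G\ge cN$ and $G\omega\ge c$.

**Step 2: two priors.** In this proof let $j=\min\{\bar n,\lceil3\log N\rceil\}$ and $a^2=j/(e\bar n)$. The hypotheses give
$$\Psi=\Delta\sqrt{n\min\{n,\log N\}}\le\sqrt{c_0}\log N.$$
They also give $\delta/a\le1/2$ for small $c_0$, and $3j\delta/a\le C_1\Psi$ for an absolute constant $C_1$.

Let $P(z)=\mathsf T_j\bigl(\frac{a^2+\delta^2-2z}{a^2-\delta^2}\bigr)$. Let $z_0<\dots<z_j$ be the points of $[\delta^2,a^2]$ at which $P(z_i)=(-1)^i$. The Lagrange weights $w_i=\prod_{l\ne i}z_l/(z_l-z_i)$ have signs $(-1)^i$. They satisfy $\sum_iw_iR(z_i)=R(0)$ for every polynomial $R$ of degree at most $j$. Thus $\sum_i w_i=1$ and, by (5),
$$\Gamma:=\sum_i|w_i|=P(0)\le\Bigl(\frac{a+\delta}{a-\delta}\Bigr)^j\le e^{3j\delta/a}\le e^{C_1\Psi}.$$

Put $\rho=2/(1+\Gamma)\ge e^{-C_1\Psi}$, and define two probability measures:

- $\pi_1$ gives mass $\rho|w_i|/2$ to each of $\pm\sqrt{z_i}$ for even $i$;
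- $\pi_0$ does the same for odd $i$, and gives mass $\rho$ to $0$.

Their moments agree up to order $2j$. For small $c_0$, we have $\rho\ge N^{-1/2}\ge2/N$ and $G\rho\ge32$.

**Step 3: indistinguishability.** Relative to fair coins, the coins $\xi\in\{\pm1\}^{\bar n}$ of a slot with $\theta\sim\pi$ have density
$$\sum_{I\subset\{1,\dots,\bar n\}}\Bigl(\int\theta^{|I|}\,d\pi\Bigr)\prod_{i\in I}\xi_i .$$
By Parseval's identity, the squared $L^2$ distance between the densities for $\pi_0$ and $\pi_1$ is at most
$$\sum_{r>2j}\binom{\bar n}ra^{2r}\le\sum_{r>2j}\Bigl(\frac{e\bar na^2}r\Bigr)^r\le4^{-j}.$$
It is zero if $j=\bar n$, since the first sum is then empty. In either case the total variation distance for one slot is at most $N^{-2}$.

For $u,v\in\{0,1\}$, let the prior $\Pi_{uv}$ draw the $\theta_i$ independently, from $\pi_u$ for $i\le G$ and from $\pi_v$ for $i>G$. The four resulting laws of the text are pairwise within total variation distance $1/N$.

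**Step 4: proof of (i).** The quantity $K/(4G)\in[0,1]$ has mean $1$ under $\Pi_{11}$ and mean $1-\rho$ under $\Pi_{00}$. Any estimator of it may be clipped to $[0,1]$, and then its two means differ by at most $1/N\le\rho/2$. Its two Bayes risks therefore sum to at least $\rho/2$. Since $G\ge cN$ and $L(\emptyset,\boldsymbol\tau)=\omega K/2$, both claims follow.

**Step 5: proof of (ii).** Take $\sigma'=\sigma_{\{1,\dots,G\}}$ and $\sigma''=\sigma_{\{G+1,\dots,2G\}}$. Under $\Pi_{10}$, the number $W$ of slots with $\theta_i=0$ is $\mathrm{Bin}(G,\rho)$, and choosing $\sigma''$ incurs regret $2\omega W$. The same holds for $\sigma'$ under $\Pi_{01}$.

By Step 3, any rule makes this wrong choice with probability at least $(1-1/N)/2\ge3/8$ under one of the two priors. Chebyshev's inequality gives $\Pr(W<G\rho/2)\le4/(G\rho)\le1/8$. Under that prior, the expected regret is at least $\omega G\rho/4\ge ce^{-C\Psi}$.

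**Step 6: proof of (iii).** For small $c_0$ we now have $\rho\ge0.9$. Take the candidates $\emptyset$ and $\sigma_{\{1,\dots,2G\}}$, which are at distance $\Lambda=2G\omega$. For any $\widehat\sigma$, let $H=\min\{L(\widehat\sigma,\emptyset),\Lambda\}$.

By the triangle inequality, the regret is at least $\Lambda-H$ under $\Pi_{11}$, and at least $H-2L(\emptyset,\boldsymbol\tau)$ under $\Pi_{00}$. The two expected regrets sum to at least
$$\Lambda\bigl(1-1/N-2(1-\rho)\bigr)\ge\Lambda/2\ge c.\qquad\square$$

For $m=0$, these hard instances are i.i.d. within blocks. So for fixed $m$, assuming stationary blocks would change only the constants.

### A.5 Proof of Corollary 4.9

If (1) holds, then $\Psi\to\infty$ and $n\to\infty$. Since $\ell/g\ge\varepsilon n/4$, also $\Psi(\ell/g)\to\infty$ and $g/\ell\to0$. Theorems 4.6 and 4.7(b) give vanishing errors.

If (1) fails, then $n\Delta$ or $n\Delta^2\log N$ is bounded along a subsequence. Along it, $\Psi$ and $n\Delta^2$ are bounded, so Theorem 4.8 eventually applies. Fixed segmentations are functions of the visible text, and parts (i) and (ii) keep all three errors away from zero. $\square$

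### A.6 Proof of Proposition 4.10

We use a secret-sharing device of the kind introduced by Feige et al. (1994). Keep the slots, runs and coins of A.4, with $\delta=2\Delta$. A text unit is now a pair (coin, tag). The encoder keeps only the coin, the kernel is linear, and tags outside the slots are empty.

We define two priors, called worlds 0 and 1, under which the slots are independent. In a slot, let $\theta$ be $0$ or $\delta$ with equal probability. Let $\mathsf P_\theta$ be the law of its coins $\xi$. For $v\in\{\pm1\}^{\bar n}$, put
$$\beta(v)=\frac{\mathsf P_\delta(v)}{\mathsf P_0(v)+\mathsf P_\delta(v)},\qquad E_0(v)=[0,\beta(v)),\qquad E_1(v)=[1-\beta(v),1).$$

In world $w$, given $\theta$, draw independent secrets $u_v$, one for each $v$. The secret $u_v$ is uniform on $E_w(v)$ if $\theta=\delta$, and uniform on $[0,1)\setminus E_w(v)$ otherwise. Split each secret independently into $\bar n$ shares, uniform subject to summing to $u_v$ modulo one.

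The value $\theta$ and the shares are parameters of the law of the text. Run $i$ tosses its coin $\xi_i$, and its tag displays the $i$-th share of $u_v$ for each $v$ with $v_i=\xi_i$. Given the parameters, the runs are independent, so the law belongs to $\mathcal M$.

All shares of $u_\xi$ are displayed. For each $v\ne\xi$ at least one share is missing, so the displayed shares are independent uniform variables that do not depend on $u_v$. The marginal law of the slot is thus determined by that of $(\xi,u_\xi)$. Since $\Pr(\theta=\delta\mid\xi)=\beta(\xi)$, in both worlds $u_\xi$ is uniform on $[0,1)$ and independent of $\xi$. The text therefore has the same marginal law in the two worlds.

Let the candidate $\sigma_w$ mark the endpoints of a slot exactly when $u_\xi\in E_w(\xi)$. In world $w$, $\sigma_w=\boldsymbol\tau$ almost surely. The two candidates disagree on a slot with probability
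$$2\,\mathbb E\min\{\beta(\xi),1-\beta(\xi)\}=\sum_v\min\{\mathsf P_0(v),\mathsf P_\delta(v)\}.$$
By the Cauchy–Schwarz inequality, this is at least half of
$$\Bigl(\sum_v\sqrt{\mathsf P_0(v)\mathsf P_\delta(v)}\Bigr)^2=\Bigl(\frac{1+\sqrt{1-\delta^2}}2\Bigr)^{\bar n}\ge e^{-\bar n\delta^2}\ge e^{-8n\Delta^2}.\tag{9}$$
For any $\widehat\sigma$, the expected regrets in the two worlds sum to
$$\mathbb E\bigl[L(\widehat\sigma,\sigma_0)+L(\widehat\sigma,\sigma_1)\bigr]\ge\mathbb EL(\sigma_0,\sigma_1)\ge G\omega\,e^{-8n\Delta^2}.$$
Since $G\omega\ge c$, the claim follows. $\square$

## B Computational Complexity

The inner products in (2) are linear combinations of Gram matrix entries within $\ell/8$ of the diagonal, so $O(T\ell)$ kernel evaluations suffice. The sums over $\mathcal A_{t,r}$ in (3) do not depend on $\sigma$ and are computed once. For fixed $\kappa$, each candidate is then scored in $O(T)$ operations. For exponentially large classes, the guarantee is statistical, and we do not claim that $\widehat L$ can be minimized efficiently.
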